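# On the Convergence of Adam with Rapidly Decaying Step Sizes: the *"Exact"* Decay Rate Is $\sqrt{\beta_2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam divides its step by a running average of past gradient magnitudes, so it can partly undo a decaying step size. Mazumder et al. observed experimentally that this compensation breaks down when the decay is rapid. We ask where it breaks down, and find the rate $\beta_2^{t/2}$. **(i)** With any faster decay, Adam freezes at a non-critical point of every analytic loss, from generic starting points and for all but a discrete set of initial step sizes. **(ii)** With this decay or a slower one, and $\beta_2$ close to 1, deterministic Adam minimises smooth strongly convex losses up to an error that vanishes with its stabilising constant. The step sizes may be summable and the initial step size arbitrarily large. The same threshold is exact at non-degenerate minima of non-convex analytic losses. **(iii)** Under the sign condition on stochastic gradients, the critical rate succeeds with high probability on Polyak–Łojasiewicz losses. On a simple quadratic problem without stabiliser it is the only geometric rate that works, because every slower one fails almost surely.

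**Keywords:** Adam · step size decay · summable step sizes · phase transition · non-convex optimisation

## 1 Introduction

Consider a finite sum $\mathcal L=\sum_{j=1}^n\mathcal L_j$ on $\mathbb R^d$. Gradient descent is normally run with step sizes satisfying $\sum_t\alpha_t=\infty$, since otherwise it may stop short of a critical point. Adam [2] (**Algorithm 1**) has a defence against this. When the gradients shrink, so does its denominator, and the effective step size can remain of order one while $\alpha_t\to0$.

> **Algorithm 1: Adam, as in [1], with a step size schedule**
>
> **Input:** step sizes $\alpha_t>0$, parameters $\beta_1,\beta_2$, stabiliser $\rho\ge0$, starting point $w_1$.
>
> **Initialisation:** $m_0=v_0=0$.
>
> **For** $t=1,2,\dots$
> 1. Draw $j_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and set $g_t=\nabla\mathcal L_{j_t}(w_t)$.
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
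> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
> 4. $w_{t+1}=w_t-\alpha_tm_t/(\rho+\sqrt{v_t})$

Operations are coordinatewise and $0/0=0$. Deterministic Adam is the case $n=1$. Existing guarantees fall mainly into two groups.

**(B1) Slowly decaying step sizes**: *Reddi et al.* [3] traced the divergence of Adam to the sign of
$$\Gamma_t=\frac{\sqrt{v_t}}{\alpha_t}-\frac{\sqrt{v_{t-1}}}{\alpha_{t-1}}.\tag{1}$$
*Zou et al.* [4], *Zhang et al.* [5] and *Jin et al.* [6] proved convergence guarantees for non-summable schedules such as $t^{-1/2}$. The view of Adam as a weighted AdaGrad, which we use below, appears in [4].

**(B2) Constant step sizes**: *Mazumder et al.* [1] and *Barakat and Bianchi* [7] study non-convex losses. *Dereich et al.* [8] prove local linear rates for $\rho>0$. *Vaswani et al.* [9] obtain rates under non-uniform smoothness, with a step size that in general depends on the target accuracy. A constant step size much larger than $\rho$ leads to oscillation around a minimum [10].

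We study summable schedules, for which we know of no earlier theorem guaranteeing that Adam reaches a minimiser.

**NOTE**: The closest mechanism is that of *Bai et al.* [11]. They observe that when $g_t^2\ll v_t$, the effective step size is amplified by $\beta_2^{-t/2}$, and they deduce linear convergence on degenerate monomials at a constant step size. *Gronich and Vardi* [12] use the corresponding lower bound on $v_t$ in studying how the schedule affects margin maximisation. Geometric steps for normalised subgradient methods were analysed by *Goffin* [13]. Our convergence proofs borrow the two-stage idea of *Xie et al.* [14] for AdaGrad-Norm: bound the cost of the phase in which the step is too large, then bound the accumulator. For Adam that phase can recur infinitely often in each coordinate, which needs a new argument.

## 2 Motivation & Contributions

The case for a constant step size in [1] rests on the following concern. A decaying step size can make $w_t$ converge although $\nabla\mathcal L(w_t)$ stays away from zero. We call this *freezing*. The authors note that Adam's memory of past gradients works against freezing, and their experiments suggest that rapid decay overpowers it. Accordingly, they hand-pick a moderate exponent $k$ for their baseline $\alpha_0e^{-kt}$. This raises a question:

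*Exactly how much decay can Adam's memory absorb?*

Since $v_t\ge\beta_2v_{t-1}$, the natural candidate is $\beta_2^{t/2}$, but this inequality proves neither direction. Above that rate of decay, Adam could still land on a critical point or coast into it on momentum. Below it, the effective step size can repeatedly become unstable, and each resulting spike must be repaired with a shrinking budget of movement.

**A summary of our contributions**:

1. Faster decay freezes deterministic and stochastic Adam, in any dimension and without convexity (Theorem 1).
2. Deterministic Adam converges at the critical rate and at slower ones. For geometric schedules and $\rho=0$, the last iterate converges linearly (Theorem 2).
3. Stochastic Adam converges at the critical rate with high probability (Theorem 3).
4. In the stochastic case, slowing the geometric decay can turn likely success into almost sure failure (Theorem 4).

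## 3 Convergence Guarantee for Adam with Decaying Step Size

Write $\sigma=\sqrt{\beta_2}$ and $\theta=1-\beta_2$. The theorems are proved in the Appendix.

### 3.1 Conditions for Convergence and for Freezing

The following are assumed throughout.

- **(C1)** $0\le\beta_1\le\beta_2<1$ and $\beta_2\ge1/2$.
- **(C2)** $\partial_i\mathcal L_j(w)\,\partial_i\mathcal L_k(w)\ge0$ for all $i,j,k,w$.
- **(C3)** $\nabla\mathcal L(w_1)\ne0$, and each $\nabla\mathcal L_j(w_1)$ either vanishes or has no zero entry. Let $\gamma_0$ be the smallest modulus of a non-zero entry.

Condition (C2) is a weak form of the sign condition of [15, 1], and is automatic when $n=1$. The positive results also use:

- **(C4)** $\nabla\mathcal L$ is $K$-Lipschitz, $\mathcal L^*=\inf\mathcal L$ is finite, and the Polyak–Łojasiewicz inequality $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ holds with $\mu>0$.

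Put $\kappa=K/\mu\ge1$ and $\Delta=\mathcal L(w_1)-\mathcal L^*$. Gradients need not be bounded. In the statements, $c$ and $C$ are positive constants depending only on $\beta_1$. If $\sum\alpha_t<\infty$, the iterates always have a limit $w_\infty$, by (6) below.

**Theorem 1. Adam freezes if the decay is faster than $\beta_2^{t/2}$.** Let each $\mathcal L_j$ be real analytic, and let $\alpha_t=\alpha a_t$ for a fixed positive sequence $(a_t)$. Suppose that either

- (a) $a_t=o(\beta_2^{t/2})$ and $\rho\ge0$, or
- (b) $\sum a_t<\infty$ and $\rho>0$.

Then, for every sequence of draws $(j_t)$, each bounded interval contains only finitely many $\alpha$ with $\nabla\mathcal L(w_\infty)=0$. Consequently, for all but countably many $\alpha$, we have $\nabla\mathcal L(w_\infty)\ne0$ almost surely.

**Theorem 2. Deterministic Adam converges at the critical rate and at slower ones.** Let $n=1$, assume (C4), and let $q\le\alpha_{t+1}/\alpha_t\le1$ for all $t$, where $\sqrt{\beta_2}\le q<1$. Suppose that either

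- (a) $\mathcal L$ is convex and $1-q\le c/(\kappa d)$, or
- (b) $1-q\le c\,\theta/(\kappa d)$.

Then, for every $\alpha_1\ge C(1-q)\sqrt{\Delta/\mu}$ and every $\rho\ge0$,
$$\mathcal L(w_t)-\mathcal L^*\le\frac{\mu}{(1-q)^2}\max\Big\{\alpha_t,\frac\rho K\Big\}^2\qquad\text{for all }t.\tag{2}$$

**Theorem 3. Stochastic Adam converges at the critical rate.** Assume (C4), and let $\alpha_t=\alpha q^{t-1}$ with $q=\sqrt{\beta_2}$ and $\rho\ge0$. Then (2) holds with probability at least
$$1-Cn\left[\frac{\theta^2\Delta}{\mu\alpha^2}+\theta\kappa d\,\Lambda\right],\qquad \Lambda=\log\Big(e+\frac{K\alpha}{\gamma_0\sqrt\theta}\Big).$$

**Theorem 4. Stochastic Adam can freeze at every slower geometric rate.** Let $d=1$, $n=2$, $\rho=0$, $\beta_1>0$ and $\mathcal L(w)=w^2/2$. Suppose that $\mathcal L_1'(w)=O(|w|^N)$ as $w\to0$, for every $N$. If $\alpha_t=\alpha q^{t-1}$ with $\sqrt{\beta_2}<q<1$, then for every $\alpha>0$ we have $w_\infty\ne0$ almost surely.

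**Remark 1**: For $\rho>0$, Theorem 1(b) shows that some error floor in (2) is unavoidable. The transition then appears in the size of the floor. For a summable schedule, (2) gives $\|\nabla\mathcal L(w_\infty)\|\le\sqrt2\,\rho/(1-q)$. Under Theorem 1(a), $w_\infty$ is a uniform limit of continuous functions of $\rho\ge0$. Hence, for non-exceptional $\alpha$, the final gradient norm has a *positive* limit as $\rho\downarrow0$.

**Remark 2**: Theorems 2(b) and 3 do not need convexity. The former covers $\alpha_t\propto(t+T_0)^{-a}$ for every $a>0$ and large $T_0$. For $n=1$, the latter is a deterministic guarantee whenever its probability bound is positive. Theorem 4 allows $\mathcal L_1=0$. It also allows $\mathcal L_1'(w)=\frac12we^{-1/w^2}$, for which both component gradients have exactly the same sign, as [1] requires.

### 3.2 Analysis of the Critical Schedule

For $\rho=0$ and $\alpha_t=\alpha\sigma^{t-1}$, the effective step size is
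$$\frac{\alpha_t}{\sqrt{v_t}}=\frac{\alpha}{\big(\theta\sum_{k\le t}\beta_2^{1-k}g_k^2\big)^{1/2}}.\tag{3}$$
This is AdaGrad with exponentially growing weights.

The schedule also has a meaning in terms of (1). We have $\Gamma_t\ge0$ for every gradient sequence exactly when $\alpha_t\le\sigma\alpha_{t-1}$. In that case $\alpha_t\sigma^{-t}$ is non-increasing. So a schedule that enforces the condition of [3] either falls under Theorem 1 or is asymptotic to a multiple of the critical one.

**Corollary 1. The deterministic threshold.** Let $n=1$, $\rho=0$ and $\alpha_t=\alpha q^{t-1}$ with $0<q<1$. Let $\mathcal L$ be analytic and possibly non-convex. Let $w^*$ be a local minimiser whose Hessian is positive definite with condition number $\kappa$, and suppose $\theta\le c/(\kappa d)$. Then the pairs $(w_1,\alpha)$ for which $w_t\to w^*$ have positive Lebesgue measure **if and only if** $q\ge\sqrt{\beta_2}$.

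*Proof.* No $\partial_i\mathcal L$ vanishes identically, so (C3) holds for almost every $w_1$. For $q<\sigma$, apply Theorem 1 and Fubini's theorem.

For $q\ge\sigma$, we have $1-q\le\theta$. Smoothly cut off the second-order Taylor remainder of $\mathcal L$ outside a small ball around $w^*$. This gives a strongly convex loss, with condition number at most $4\kappa$, that agrees with $\mathcal L$ on the ball. Take $\alpha$ small, and then $w_1$ close to $w^*$. Theorem 2(a) applies to the modified loss, and by (6) the iterates never leave the ball. ∎

## 4 Worked Examples

### 4.1 Full-Batch Setting

For $\alpha_0e^{-kt}$, the critical exponent is $k_c=\frac12\log(1/\beta_2)$. With the usual $\beta_2=0.999$, this is about $5\times10^{-4}$. The choice $k=10^{-3}$ in [1] would therefore be on the freezing side. This is an asymptotic statement, and we do not claim that it explains their 100-epoch plots.

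Theorem 1 is already sharp at $(\beta_1,\beta_2)=(0.9,0.999)$. Take $\mathcal L=w^2/2$, $w_1=1$, $\rho=0$ and the critical schedule, with $\alpha/\sqrt\theta\in[0.8,1]$. The effective step size $\eta_t$ in (3) is non-increasing and starts in $[0.8,1]$. Squaring $m_t-0.1w_t=0.9m_{t-1}$ gives
$$2w_tm_t=10m_t^2+0.1w_t^2-8.1m_{t-1}^2.$$
Substituting this in $w_{t+1}^2=(w_t-\eta_tm_t)^2$, we obtain
$$w_{t+1}^2+9\eta_tm_t^2\le(1-0.1\eta_t)\,(w_t^2+9\eta_{t-1}m_{t-1}^2).$$
If $\eta_t\ge0.05$, it follows that $w_k^2\le0.995^{k-1}$ for $k\le t+1$. Then $\sum_{k\le t+1}\beta_2^{1-k}w_k^2<250$, so $\eta_{t+1}\ge0.8/16=0.05$. By induction, $w_t\to0$ for this whole interval of $\alpha$. Thus $o(\beta_2^{t/2})$ cannot be replaced by $O(\beta_2^{t/2})$.

### 4.2 Stochastic Setting

Take $\mathcal L_1=0$ and $\mathcal L_2=w^2/2$. This is one coordinate of a noiseless least-squares problem with two one-hot samples. Fix $\beta_1>0$, $w_1\ne0$ and $\rho=0$, and let $\alpha_t=\alpha q^{t-1}$.

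| Decay rate | Probability that $w_t\to0$ | Result |
|---|---|---|
| $q<\sqrt{\beta_2}$ | $0$, for all but countably many $\alpha$ | Theorem 1 |
| $q=\sqrt{\beta_2}$ | $1-O(\theta\log(1/\theta))$ as $\theta\to0$, for each fixed $\alpha$ | Theorem 3 |
| $\sqrt{\beta_2}<q<1$ | $0$, for every $\alpha$ | Theorem 4 |

## 5 Conclusion and Limitations

Adam's memory can absorb step size decay up to the rate $\beta_2^{t/2}$ and no further. For deterministic Adam this rate is the endpoint of a range of successful schedules. Under sign-consistent noise it can be the only successful geometric rate.

**Limitations**: **(i)** The general positive results reach the critical rate only when $1-\beta_2$ is small compared with $1/(\kappa d)$. They do not cover large networks at default parameters, and we have not determined the best dependence on $\kappa$ and $d$. Theorems 1 and 4 have no such restriction. **(ii)** Theorem 4 relies on rare streaks of draws and gives no bound on when failure occurs. **(iii)** We do not treat noise violating (C2), and we report no experiments.

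## Appendix

**NOTE 1**: Put $\tau=1-\beta_1$ and $b=\sqrt{\beta_1}$, so that $\beta_1\le b\sigma<\sigma$. Write $G_t=\nabla\mathcal L(w_t)$ and
$$\eta_t=\frac{\alpha_t}{\rho+\sqrt{v_t}},\qquad u_t=\frac{m_t}{\rho+\sqrt{v_t}},\qquad s_t=w_{t+1}-w_t=-\eta_tm_t=-\alpha_tu_t.$$
Let $\mathcal F_t$ be generated by $j_1,\dots,j_{t-1}$.

**NOTE 2**: Let $t_0$ be the first time with $g_t\ne0$. It is almost surely finite and does not depend on the step sizes. Nothing moves before $t_0$, and we set $\eta_t=u_t=0$ there. By (C3), every coordinate satisfies
$$v_t\ge\theta\gamma_0^2\beta_2^{t-1}\qquad(t\ge t_0).\tag{4}$$

**NOTE 3**: By (C2), $G_tg_t\ge g_t^2$ coordinatewise, and a critical point of $\mathcal L$ is critical for every $\mathcal L_j$. Jensen's inequality and (C1) give
$$m_t^2\le\tau\sum_{k\le t}\beta_1^{t-k}g_k^2\le v_t/\theta.\tag{5}$$
Hence $|u_t|\le\theta^{-1/2}$. For a summable schedule, $w_\infty$ therefore exists and
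$$\|w_t-w_\infty\|_\infty\le\theta^{-1/2}\sum_{k\ge t}\alpha_k.\tag{6}$$

## A Proofs

### A.1 Proof of Theorem 1

Fix the draws, and let $E=\{\alpha\ge0:\nabla\mathcal L(w_\infty)=0\}$. If $t_0=\infty$ then $E$ is empty, so assume $t_0<\infty$. By (4), each of $w_t,m_t,v_t$ is analytic in $\alpha$. By (6), $w_\infty$ is continuous in $\alpha$. So $E$ is closed, and $0\notin E$.

We show that every accumulation point of $E$ is interior to $E$. The set of accumulation points is then open and closed in $[0,\infty)$. It omits $0$, so it is empty, which is the first claim.

Restrict attention to $\alpha\le\bar\alpha$, with $\bar\alpha$ arbitrary. All iterates lie in a fixed ball, on which each $\nabla\mathcal L_j$ is Lipschitz. In this proof, constants may depend on everything except $\alpha$ and time indices. By (4), $\eta_t\le C\bar\eta_t$, where $\bar\eta_t=a_t/(\rho+\sigma^t)\to0$.

**Step 1: a successful run has rapidly vanishing gradients.** Let $\alpha\in E$. Put $\zeta=\sigma$ in case (a) and $\zeta=1$ in case (b), and define
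$$M_t=\sup_{k\ge t}\zeta^{t-k}\|m_k\|.$$
Every component is critical at $w_\infty$, so $\|g_k\|\le C\|w_k-w_\infty\|\le C\zeta^k$ by (6). Since $\beta_1<\zeta$, this gives $M_t\le C$. Moreover, for $k\ge t$,
$$\|g_k\|\le C\sum_{l\ge k}\bar\eta_l\|m_l\|\le\delta_t\zeta^{k-t}M_t,\qquad\delta_t:=C\sup_{k\ge t}\sum_{l\ge k}\bar\eta_l\zeta^{l-k}.$$
In both cases $\delta_t\to0$. From $\|m_k\|\le\beta_1\|m_{k-1}\|+\|g_k\|$ we get $M_t\le\beta_1M_{t-1}+\delta_tM_t$. Fix $r\in(\beta_1,\sigma)$. It follows that
$$\|m_t\|+\|g_t\|=o(r^t),\quad\text{uniformly over }\alpha\in E\cap[0,\bar\alpha].\tag{7}$$

**Step 2: $E$ is locally the zero set of an analytic function.** We use a fixed-point construction of Lyapunov–Perron type. Let $\alpha^*<\bar\alpha$ be an accumulation point of $E$, and put $w^*=w_\infty(\alpha^*)$. Choose a complex ball $U$ around $w^*$ on which all the $\nabla\mathcal L_j$ are holomorphic and Lipschitz.

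Take $T$ large. The state $(w_{T+1},m_T,v_T)$ extends holomorphically to a complex disc $D$ around $\alpha^*$. By (4), (6) and (7), we may shrink $D$ so that, on it,
$$\|m_T\|\le r^T,\qquad\operatorname{Re}v_T\ge c\beta_2^T,\qquad\|w_{T+1}-w^*\|=o(1)\ \text{ as }T\to\infty.$$

Let $X$ be the Banach space of sequences $h=(h_t)_{t>T}$ in $\mathbb C^d$ with norm $\sup_tr^{-t}\|h_t\|_\infty$. For $\alpha\in D$ and $\|h\|<2$, continue Adam after time $T$ with $h_t$ in place of $g_t$. Denote the resulting sequences with hats.

Since $\beta_1<r<\sigma$, for large $T$ we have $\|\hat m_t\|\le Cr^t$ and
$$\operatorname{Re}\big(\beta_2^{-t}\hat v_t\big)\ge c-4\sum_{k>T}(r/\sigma)^{2k}\ge c/2.$$
The principal square root is therefore holomorphic at each $\hat v_t$, and step $t$ has length at most $C\bar\eta_tr^t$. So the $\hat w_t$ stay in $U$ and converge uniformly to a limit $\hat w_\infty\in U$. Define
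$$\Psi(\alpha,h)_t=\nabla\mathcal L_{j_t}(\hat w_t)-\nabla\mathcal L_{j_t}(\hat w_\infty).$$
For large $T$, we have $\|\Psi\|\le C\sup_{t>T}\bar\eta_t\le1/4$.

Each entry of $\Psi$ is holomorphic along complex lines in $h$. By Cauchy's estimate, $\Psi(\alpha,\cdot)$ is a contraction of the closed unit ball of $X$, with constant $1/4$. Its fixed point $h(\alpha)$ is a uniform limit of Picard iterates, so its entries are holomorphic in $\alpha$. The same is then true of
$$\Phi(\alpha)=\big(\nabla\mathcal L_j(\hat w_\infty(\alpha,h(\alpha)))\big)_{j\le n}.$$

Let $\alpha\in D\cap[0,\bar\alpha]$. If $\alpha\in E$, the true gradients form a fixed point, which lies in the unit ball by (7). Hence $\Phi(\alpha)=0$. Conversely, if $\Phi(\alpha)=0$, then $h_t(\alpha)=\nabla\mathcal L_{j_t}(\hat w_t)$ for all $t>T$. The hatted run is then the true run, and $\alpha\in E$.

The zeros of $\Phi$ accumulate at $\alpha^*$, so $\Phi\equiv0$. Thus $\alpha^*$ is interior to $E$.

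**Step 3: random draws.** Suppose that infinitely many $\alpha$ in a bounded interval had $\mathbb P(\alpha\in E)\ge p>0$. By the reverse Fatou lemma, $E$ would contain infinitely many of them with probability at least $p$. This is impossible, so only countably many $\alpha$ have $\mathbb P(\alpha\in E)>0$. ∎

### A.2 Three Lemmas

In A.2–A.4 we assume (C4) and $\sigma\le q\le\alpha_{t+1}/\alpha_t\le1$, with $q<1$. Set
$$\epsilon=1-q\le\theta,\qquad B=\frac2{1-b},\qquad\bar K=(B+1)^2K,\qquad\omega=\frac\tau{16}.$$
With $\alpha_0=\alpha_1/q$, define
$$x_t=\frac{\sqrt{v_t}}{\alpha_t},\qquad\lambda_t=\frac{\sigma\alpha_{t-1}}{\alpha_t}\in[\sigma,1],\qquad\ell_t=\frac{1-\lambda_t}\theta\in[0,1].$$
Then
$$x_t^2=\lambda_t^2x_{t-1}^2+\theta g_t^2/\alpha_t^2,\qquad\ell_t\ge\frac{q-\sigma}{\theta}\ge\frac12-\frac\epsilon\theta.\tag{8}$$
For the critical schedule, $\ell_t=0$.

Call coordinate $i$ *unstable* at time $t$ if $\eta_{t,i}>1/\bar K$. This implies $x_{t,i}<\bar K$. Define the cost of the unstable coordinates by
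$$J_t=\alpha_t^{-2}\sum_{i\text{ unstable}}\psi_{t,i},\qquad \psi_t=\tfrac12\bar Ks_t^2.$$
If $\mathcal L$ is convex, use instead the smaller quantity
$$\psi_t=\min\big\{\tfrac12\bar Ks_t^2,\ (B+1)|(G_{t+1}-G_t)s_t|\big\}.$$
Finally, put
$$z_t=\|(G_{t+1}-G_t)s_t\|_1,\qquad Z_t=\sum_{l<t}b^{t-1-l}z_l,\qquad H_t=\mathcal L(w_t)-\mathcal L^*+BZ_t.$$

**Lemma 1.** For every sequence of draws,
$$H_{t+1}\le H_t-Z_t-\frac\tau2\sum_i\eta_{t,i}G_{t,i}g_{t,i}+\alpha_t^2J_t.$$

*Proof.* By induction on $t$, coordinatewise,
$$G_tm_t=p_t+\sum_{l<t}\beta_1^{t-l}(G_{l+1}-G_l)m_l,\qquad p_t:=\tau\sum_{k\le t}\beta_1^{t-k}G_kg_k.$$
Note 3 gives $p_t\ge m_t^2$ and $p_t\ge\tau G_tg_t$. Also, $\eta_t\le\sigma^{l-t}\eta_l$ for $t_0\le l\le t$. Hence
$$\langle G_t,s_t\rangle\le-\langle\eta_t,p_t\rangle+bZ_t.$$
Let $r_t=\mathcal L(w_{t+1})-\mathcal L(w_t)-\langle G_t,s_t\rangle$. Since $B(Z_{t+1}-Z_t)=Bz_t-2Z_t$,
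$$H_{t+1}\le H_t-Z_t-\langle\eta_t,p_t\rangle+Bz_t+r_t.$$

In general, $Bz_t+r_t\le(B+\frac12)K\|s_t\|^2\le\frac12\bar K\|s_t\|^2$. A convex loss with $K$-Lipschitz gradient also satisfies [16, Theorem 2.1.5]
$$\mathcal L(x)\ge\mathcal L(y)+\langle\nabla\mathcal L(y),x-y\rangle+\frac1{2K}\|\nabla\mathcal L(x)-\nabla\mathcal L(y)\|^2.$$
With $x=w_t$ and $y=w_{t+1}$, this gives
$$Bz_t+r_t\le(B+1)z_t-\frac{\|G_{t+1}-G_t\|^2}{2K}.$$
In each coordinate we may either drop the square or complete it. So in both cases $Bz_t+r_t\le\sum_i\psi_{t,i}$.

On a coordinate that is not unstable, $\psi_t\le\frac12\eta_tm_t^2\le\frac12\eta_tp_t$. This uses at most half of $\langle\eta_t,p_t\rangle$. Apply $p_t\ge\tau G_tg_t$ to the other half. ∎

Call $t$ *early* if $\rho\le\bar K\alpha_t$. The early times form an initial segment, and all times are early if $\rho=0$. Define
$$F_t=\frac{H_t}{\alpha_t^2},\qquad A_t=\frac{\langle G_t,g_t\rangle}{\alpha_t^2},\qquad Y_t=\sqrt{\bar K^2+\|x_t\|^2},\qquad V_t=F_t+\frac\omega\theta Y_{t-1}.$$

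After the early times, $J_t=0$, so $H_t$ is non-increasing. **To prove (2), it therefore suffices to find $R\le\mu/\epsilon^2$ such that $V_1\le R$ and $V_{t+1}\le R$ for all early $t$.**

**Lemma 2.** Let $I_t=2J_t+\bar K\ell_t$. For early $t$, we have $V_{t+1}\le2V_t+I_t$ and
$$V_{t+1}\le V_t+4\epsilon F_t-\frac{Z_t}{\alpha_t^2}-\frac{2\omega A_t}{Y_t}-\omega\ell_tY_t+I_t.\tag{9}$$
Moreover, for any number $Y\ge\bar K$,
$$\frac{Z_t}{\alpha_t^2}+\frac{2\omega}Y\,\mathbb E[A_t\mid\mathcal F_t]\ge\frac{4\omega\mu}{nY}F_t.\tag{10}$$

*Proof.* By (8) and Note 3,
$$0\le Y_t^2-\lambda_t^2Y_{t-1}^2\le2\theta\ell_t\bar K^2+\theta A_t.$$
Hence $0\le Y_t-\lambda_tY_{t-1}\le\theta(2\ell_t\bar K+A_t/Y_t)$. Dividing by $\lambda_t$ and using $1+\theta\ell_t\le1/\lambda_t\le2$, we get
$$\frac{Y_t-Y_{t-1}}\theta\le-\ell_tY_t+4\ell_t\bar K+\frac{2A_t}{Y_t}.$$

For early $t\ge t_0$ we have $1/\eta_{t,i}\le2Y_t$, and for $t<t_0$ we have $A_t=0$. So Lemma 1 gives
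$$\frac{H_{t+1}}{\alpha_t^2}\le F_t-\frac{Z_t}{\alpha_t^2}-\frac{4\omega A_t}{Y_t}+J_t.$$
Replacing $\alpha_t$ by $\alpha_{t+1}$ on the left adds at most $(q^{-2}-1)(F_t+J_t)$, and $q^{-2}-1\le\min\{1,4\epsilon\}$. Adding $\omega$ times the inequality for $Y_t$ proves both bounds on $V_{t+1}$.

For (10), use
$$\mathbb E[A_t\mid\mathcal F_t]=\frac{\|G_t\|^2}{n\alpha_t^2}\ge\frac{2\mu(\mathcal L(w_t)-\mathcal L^*)}{n\alpha_t^2}$$
together with $4\omega\mu B\le\bar K$. ∎

**Lemma 3.**

- (a) For the critical schedule and every sequence of draws, $\sum_{t\ge1}J_t\le CdK\Lambda/\theta$.
- (b) If $n=1$ and $\mathcal L$ is convex, then for all $k\le T$,
$$\sum_{t=k}^TJ_t\le CdK\Big(\frac1\theta+\sum_{t=k}^T\ell_t\Big).$$

*Proof.* We bound the contribution of one coordinate and omit its index.

**(a)** We have $|u_t|\le\tau\sum_{k=t_0}^tb^{t-k}|g_k|/\sqrt{v_k}$ and $\tau/(1-b)\le2$. For $t>t_0$,
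$$\frac{\theta g_t^2}{v_t}=1-\frac{x_{t-1}^2}{x_t^2}\le2\log\frac{x_t}{x_{t-1}}.$$
Let $T$ be any unstable time. By Young's convolution inequality,
$$\sum_{t\le T}u_t^2\le4\sum_{t=t_0}^T\frac{g_t^2}{v_t}\le\frac4\theta\Big(1+2\log\frac{x_T}{x_{t_0}}\Big).$$
Now use $x_T<\bar K$, $x_{t_0}\ge\gamma_0\sqrt\theta/\alpha$ and $\psi_t/\alpha_t^2\le\bar Ku_t^2/2$.

**(b)** Let $y_t=\min\{x_t,2\bar K\}$ and $e_t=y_t-\lambda_ty_{t-1}\in[0,2\bar K]$. Telescoping gives
$$\sum_{t=k}^Te_t\le2\bar K\Big(1+\theta\sum_{t=k}^T\ell_t\Big).\tag{11}$$
We charge the cost to the increments $e_t$. Suppose $x_t\le2\bar K$ and $l\le t$, and put $\pi=\lambda_l\cdots\lambda_t$. Then
$$\frac{\theta\beta_2^{t-l}g_l^2}{\alpha_t^2}\le x_t^2-\pi^2x_{l-1}^2\le2x_t(y_t-\pi y_{l-1})\le2x_t(e_l+\dots+e_t).\tag{12}$$

Let $t$ be unstable, and put $S_t=\sum_{l\le t}b^{t-l}e_l$. By Cauchy–Schwarz,
$$m_t^2\le\frac1{1-b}\sum_{l\le t}b^{t-l}\beta_2^{t-l}g_l^2.$$
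So (12) yields
$$u_t^2\le\frac{CS_t}{\theta x_t},\qquad\frac{g_t^2}{\alpha_t^2}\le\frac{2x_tS_t}\theta,\qquad\text{and hence}\qquad\frac{|u_tg_t|}{\alpha_t}\le\frac{CS_t}\theta.$$
For the next gradient there are three cases.

1. If $x_{t+1}\le2x_t$, then (12) gives $g_{t+1}^2/\alpha_{t+1}^2\le4x_te_{t+1}/\theta$. So $|u_tg_{t+1}|/\alpha_t\le C(S_t+e_{t+1})/\theta$.
2. If $2x_t<x_{t+1}\le2\bar K$, then $e_{t+1}\ge x_{t+1}/2$. By (5) and (8), $|u_tg_{t+1}|/\alpha_t\le x_{t+1}/\theta\le2e_{t+1}/\theta$.
3. If $x_{t+1}>2\bar K$, then $e_{t+1}\ge\bar K$. So $\bar Ku_t^2/2\le e_{t+1}/\theta$.

Here $G_t=g_t$. Use the second entry of the minimum defining $\psi_t$ in cases 1 and 2, and the first entry in case 3. In every case,
$$\psi_t/\alpha_t^2\le C(S_t+e_{t+1})/\theta.$$
Since $e_l\le2\bar K$, we also have $\sum_{t=k}^T(S_t+e_{t+1})\le C\big(\bar K+\sum_{t=k}^Te_t\big)$. Now apply (11). ∎

### A.3 Proof of Theorem 2

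**The cost of instability.** There is $N\ge\bar K$ such that
$$\sum_{t=k}^TI_t\le N\Big(\frac1\theta+\sum_{t=k}^T\ell_t\Big)\qquad\text{for all }k\le T.\tag{13}$$
In case (a), Lemma 3(b) gives $N=CdK$. In case (b) we may assume $\epsilon\le\theta/4$, so $\ell_t\ge1/4$ by (8). Since $J_t\le d\bar K/(2\theta)$, we can take $N=5d\bar K/\theta$.

Let $R=\omega^2\mu/(40\epsilon^2)$. For suitable $c$ and $C$, the hypotheses give $N\le\epsilon R/4$ and $\Delta/\alpha_1^2\le R/4$. Consequently,
$$N/\theta\le R/4,\qquad I_t\le R/2,\qquad V_1=\Delta/\alpha_1^2+\omega\bar K/\theta\le R/2.$$

**A contraction.** We claim that if $t$ is early and $V_t\le R$, then
$$V_{t+1}\le(1-\epsilon\ell_t/2)V_t+I_t.\tag{14}$$
By (9) and (10), we have $V_{t+1}\le V_t-D_t+I_t$, where
$$D_t=\Big(\frac{4\omega\mu}{Y_t}-4\epsilon\Big)F_t+\omega\ell_tY_t.$$

Suppose first that $Y_t\le\omega\mu/(2\epsilon)$. Since $Y_t\ge Y_{t-1}/2$ and $\epsilon\le\theta$,
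$$D_t\ge4\epsilon F_t+\omega\ell_tY_{t-1}/2\ge\epsilon\ell_tV_t/2.$$
Otherwise, by the first bound of Lemma 2,
$$20\epsilon R<\omega Y_t\le\theta V_{t+1}\le3\theta R.$$
This forces $\epsilon<\theta/4$, so $\ell_t\ge1/4$ and $D_t\ge5\epsilon R-4\epsilon R=\epsilon R$. This proves (14).

**Induction.** Suppose $T$ is early and $V_1,\dots,V_T\le R$. Let $k\le T$ be the last index with $V_k\le R/2$. By (14),
$$V_{k+1}\le R/2-\epsilon R\ell_k/4+I_k,\qquad V_{t+1}\le V_t-\epsilon R\ell_t/4+I_t\quad(k<t\le T).$$
Summing and applying (13),
$$V_{T+1}\le\frac R2+\frac N\theta+\Big(N-\frac{\epsilon R}4\Big)\sum_{t=k}^T\ell_t\le R.$$
Since $R\le\mu/\epsilon^2$, inequality (2) follows. ∎

### A.4 Proof of Theorem 3

Here $\ell_t=0$. Let $M=CdK\Lambda/\theta$ be the bound of Lemma 3(a), and put
$$W_t=V_t+2\Big(M-\sum_{k<t}J_k\Big),\qquad R=\frac{\omega^2\mu}{2n\theta^2}.$$
Then $W_t$ is $\mathcal F_t$-measurable and $W_t\ge V_t\ge0$.

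Let $t$ be early, and suppose $W_t<R$. Whichever component is drawn, Lemma 2 gives $W_{t+1}\le2W_t$. Therefore
$$\bar K\le Y_t\le\bar Y:=\frac{2\theta R}\omega=\frac{\omega\mu}{n\theta}.$$
Since $A_t\ge0$, we may replace $Y_t$ by $\bar Y$ in (9). Then (10) gives
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t+(4\epsilon-4\theta)F_t\le W_t.$$

Stop $W$ when it reaches $R$, or at the first time that is not early. The stopped process is a non-negative supermartingale. By the maximal inequality, it reaches $R$ with probability at most
$$\frac{W_1}R=\frac1R\Big(\frac\Delta{\alpha^2}+\frac{\omega\bar K}\theta+2M\Big)\le Cn\Big[\frac{\theta^2\Delta}{\mu\alpha^2}+\theta\kappa d\Lambda\Big].$$
Outside this event (2) holds, because $R\le\mu/\epsilon^2$. ∎

### A.5 Proof of Theorem 4

Let $\Omega_0=\{w_\infty=0\}$, $\nu=\beta_1/\sigma$ and $\chi=q\nu\in(0,1)$. By (6), there is a constant $C_0$ such that every run in $\Omega_0$ satisfies
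$$|w_t|\le C_0\alpha_t\quad\text{for all }t.\tag{15}$$
We derive a contradiction for almost every run in $\Omega_0$.

**Step 1: the effective step size tends to infinity.** By Lévy's zero–one law, $\mathbb P(\Omega_0\mid\mathcal F_t)\to1$ almost surely on $\Omega_0$. Fix such a run and an integer $N$.

Consider the continuation that draws $\mathcal L_1$ at times $t,\dots,t+N-1$, and mark its variables with primes. It has conditional probability $2^{-N}$, so for large $t$ it meets $\Omega_0$. It therefore obeys (15) up to time $t+N$.

By the flatness of $\mathcal L_1$, the $N$ gradients of this continuation are $o(\sigma^t)$. By (4), they are $o(\sqrt{v_{t-1}})$. Hence $u'_{t+k}=\nu^{k+1}u_{t-1}+o(1)$ for $0\le k<N$. Applying (15) to $w'_{t+N}$ gives
$$\Big|\frac{w_t}{\alpha_t}-\nu u_{t-1}\sum_{k<N}\chi^k\Big|\le C_0q^N+o(1).$$
Let $t\to\infty$ and then $N\to\infty$. We obtain
$$\frac{w_t}{\alpha_t}=\frac\nu{1-\chi}\,u_{t-1}+o(1).$$
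Substituting this in $q\,w_{t+1}/\alpha_{t+1}=w_t/\alpha_t-u_t$ gives $u_t=\nu u_{t-1}+o(1)$. So $u_t\to0$, and
$$\tau|g_t|/\sqrt{v_t}\le|u_t|+\nu|u_{t-1}|\to0.$$
As in [11], this implies $v_t/v_{t-1}\to\beta_2$. Thus $\eta_t/\eta_{t-1}\to q/\sigma>1$, and $\eta_t\to\infty$.

**Step 2: large effective steps drive the iterate away.** Write $g_t=k_tw_t$, with $k_t=j_t-1$ if $w_t=0$. For $t>t_0$,
$$s_t=\chi_ts_{t-1}-h_tw_t,\qquad\chi_t=\beta_1\eta_t/\eta_{t-1}\to\chi,\qquad h_t=\tau\eta_tk_t.$$
Along draws of $\mathcal L_2$, we have $k_t\to1$, so $h_t\to\infty$. Along draws of $\mathcal L_1$, we have $h_t\to0$, by flatness, (4) and (15).

The pair $(w_t,m_{t-1})$ is never $(0,0)$. Indeed, since $\beta_1>0$, the preceding pair would then also vanish, and eventually $w_1=0$. So $\phi_t=s_{t-1}/w_t\in\mathbb R\cup\{\infty\}$ is well defined and $\mathcal F_t$-measurable. If $w_t=0$, then $\phi_{t+1}=1$. Otherwise, with $\xi_t=\chi_t\phi_t-h_t$,
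$$w_{t+1}=(1+\xi_t)w_t,\qquad\phi_{t+1}=\frac{\xi_t}{1+\xi_t}.$$

Consider the event that the draw is $\mathcal L_2$ when $|\phi_t|\le3/\chi$, and $\mathcal L_1$ otherwise. It has conditional probability $1/2$ at each step, so it occurs infinitely often almost surely. At late times it gives $|\xi_t|\ge2$ or $w_t=0$, and hence $\phi_{t+1}\in[2/3,2]$.

Put $a=(1-\chi)/2$. At late times the interval $[-a,2]$ is invariant for $\phi_t$, as the two possible draws show.

- A draw of $\mathcal L_2$ gives $\xi_t\le-5$. Then $\phi_{t+1}\in[1,2]$ and $|w_{t+1}|\ge4|w_t|$.
- A draw of $\mathcal L_1$ gives $\xi_t\ge-\chi a-o(1)$. Since $\chi a/(1-\chi a)<a$ and $\chi a\le1/8$, we get $\phi_{t+1}\in[-a,1]$ and $|w_{t+1}|\ge|w_t|/2$.

So from some time on, $w_t\ne0$ and these growth bounds hold at every step. Each draw has frequency $1/2$ almost surely, so $|w_t|\to\infty$. This contradicts (15), and therefore $\mathbb P(\Omega_0)=0$. ∎
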